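# Sharp rates for Gaussian Nadaraya–Watson approximation on low-discrepancy sequences, with application to approximate dynamic programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate dynamic programming; Low-discrepancy sampling; Nadaraya–Watson models; Digit interlacing; Lower bounds

## Abstract

Cervellera, Gaggero and Macciò showed that Gaussian Nadaraya–Watson (NW) models built on the first $L$ points of a $(d,n)$-sequence approximate continuous value functions uniformly. Their theorem gives no rate. In this paper the rates are determined on the unit cube.

On the whole cube the error for Lipschitz functions has order $L^{-1/n}$, and no choice of points in the cube or of bandwidth does better, even for linear functions. On compact subsets of the open cube, for $n\ge2$ and Hölder smoothness $1<s\le2$, every $(d,n)$-sequence attains the faster rate $L^{-s/(n+s-1)}$ up to a logarithmic factor. Digit-interlaced sequences attain it without that factor. No infinite sequence of points, with any choice of bandwidths, gives a better worst-case order at all large $L$.

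Finally, suppose that the transition densities are bounded and of bounded variation, and that the value functions are differences of convex Lipschitz functions. With exact expectations and bandwidth at most $L^{-1/n}$, the dynamic programming procedure then has error $O(L^{-2/n})$.

## 1. Introduction

Consider a controlled system with state equation

$$x_{t+1}=f(x_t,u_t,\theta_t),\qquad t=0,\dots,T-1,$$

where $x_t\in X=[0,1]^n$ is the state, $u_t\in U_t$ is the decision, and the disturbances $\theta_t$ are independent. A feedback policy is sought that minimizes the expectation of

$$\sum_{t=0}^{T-1}h(x_t,u_t,\theta_t)+h_T(x_T).$$

Approximate Dynamic Programming (ADP) computes each value function at $L$ sample states and extends it to $X$ by a model. Cervellera, Gaggero and Macciò [1] proposed to take the states from a low-discrepancy $(d,n)$-sequence and to use a Gaussian Nadaraya–Watson (NW) model. Their main result [1, Theorem 2] says that a continuous value function can be approximated uniformly within any tolerance, for a suitable bandwidth and all large $L$. Related consistency results for empirical risk minimization are in [2,3].

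Quantitative results on such models often appear under the name of Shepard approximation. Senger, Sun and Wu [4] proved the bound $O(\omega(g,L^{-1/n}))$ for quasi-uniform points, where $\omega$ is the modulus of continuity of the target $g$. Quasi-uniformity requires a separation property that already fails for the two-dimensional Sobol' sequence [5]. For compactly supported kernels, Junge and Schreiber [6] bounded the dynamic programming error by a multiple of the fill distance, which is at best of order $L^{-1/n}$. For random centers, Gao et al. [7] obtained the uniform rate $L^{-s/(2s+n)}$, up to a logarithm, for Hölder exponents $s\le1$. None of these bounds goes below $L^{-1/n}$.

There are indications that more is possible. Quasi-Monte Carlo discretizations of convolution operators are studied in [8,9]. In particle hydrodynamics, a quadratic smoothing error has been balanced heuristically against the discrepancy of neighboring particles [10]. Higher orders are known on regular grids, both for Gaussian sums [11] and for dynamic programming with piecewise linear interpolation [12]. Grids, however, cannot be refined one point at a time. To our knowledge, the best rate that NW models can achieve along a sequence has not been determined.

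The contributions of this paper all concern the unmodified model of [1]:

- On the whole cube, the error is $O(\omega(g,\alpha+L^{-1/n}))$ for every $(d,n)$-sequence and every bandwidth $\alpha\le1$. For linear functions there is a matching lower bound, valid for all point sets in the cube (Theorem 1).
- Away from the boundary, for $n\ge2$ and smoothness $1<s\le2$, every $(d,n)$-sequence achieves $L^{-s/(n+s-1)}$ up to logarithms. Explicit $(d,n)$-sequences achieve it with no logarithm (Theorem 2).
- No infinite sequence in the cube improves this worst-case order at all large $L$, even when the bandwidth is optimized for each $L$ (Theorem 3).
- For regular transition densities and value functions that are differences of convex Lipschitz functions, the part of the ADP error due to state sampling is $O(L^{-2/n})$ when $\alpha\le L^{-1/n}$ (Theorem 4).

Theorems 2 and 3 together are the main result.

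Section 2 fixes the ADP scheme. Section 3 develops the required properties of NW models and low-discrepancy sequences. Section 4 proves the approximation theorems, Section 5 applies them to ADP, and Section 6 concludes.

## 2. The approximate dynamic programming scheme

We assume that $f$ takes values in $X$, that the costs are bounded, and that the minima below are attained by measurable decisions. The optimal value functions satisfy $J_T^\circ=h_T$ and

$$J_t^\circ(x)=\min_{u\in U_t}Q_t(x,u),\qquad Q_t(x,u)=\mathbb E\big[h(x,u,\theta_t)+J_{t+1}^\circ(f(x,u,\theta_t))\big].$$

Let $\mathcal N$ be a linear approximation operator with $\|\mathcal Ng\|_\infty\le\|g\|_\infty$. Starting from $\hat J_T=h_T$, the ADP procedure sets

$$\tilde J_t(x)=\min_{u\in U_t}\tilde Q_t(x,u),\qquad \hat J_t=\mathcal N\tilde J_t .$$

Here $\tilde Q_t$ is the computed value of $\mathbb E[h+\hat J_{t+1}(f)]$. We denote by $\xi$ a uniform bound on the error of this computation. Thus $\xi=0$ for exact expectations. For the empirical means used in [1], $\xi$ is the disturbance sampling error, which we do not estimate. The on line policy chooses a minimizer of $\tilde Q_t(x,\cdot)$.

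The following propagation estimate is standard for nonexpansive approximators (see, e.g., [13,6]).

**Lemma 1.** *Let*

$$\varrho=\max_{1\le t<T}\ \sup_{x,u}\big|\mathbb E\,(\mathcal NJ_t^\circ-J_t^\circ)(f(x,u,\theta_{t-1}))\big|.$$

*Then $\|\tilde J_t-J_t^\circ\|_\infty\le(T-t)(\varrho+\xi)$. The expected cost of the on line policy exceeds the optimum by at most $T(T+1)(\varrho+\xi)$.*

**Proof.** Put $e_t=\|\tilde Q_t-Q_t\|_\infty$. Then $\|\tilde J_t-J_t^\circ\|_\infty\le e_t$ and $e_{T-1}\le\xi$. The decomposition

$$\hat J_t-J_t^\circ=\mathcal N(\tilde J_t-J_t^\circ)+(\mathcal NJ_t^\circ-J_t^\circ)$$

gives $e_{t-1}\le\xi+e_t+\varrho$, which proves the first claim. The on line decision $u$ satisfies $Q_t(x,u)\le J_t^\circ(x)+2e_t$. Taking expectations along the trajectory and summing over $t$ proves the second. □

## 3. Nadaraya–Watson models and interlaced low-discrepancy sampling

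Throughout, $|\cdot|$ is the Euclidean norm and $B(z,r)$ is a closed ball. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters $n,b,d,\kappa,s,\Omega$ introduced below, but not on $L$, the bandwidth or the target function.

### 3.1. Nadaraya–Watson models

Let $G(y)=e^{-\pi|y|^2}$. For centers $x_1,\dots,x_L\in X$ and bandwidth $\alpha>0$, define

$$W_{L,\alpha}(z)=\sum_{j=1}^LG\Big(\frac{z-x_j}{\alpha}\Big),\qquad w_j(z)=\frac{G((z-x_j)/\alpha)}{W_{L,\alpha}(z)},\qquad \mathcal N_{L,\alpha}g(z)=\sum_{j=1}^Lw_j(z)g(x_j).$$

Subscripts are dropped when they are clear. The error on linear functions is described by the *drift*

$$v(z)=\sum_jw_j(z)(x_j-z)=\frac{\alpha^2}{2\pi}\nabla\log W(z).\tag{1}$$

The second equality is the classical mean-shift identity [14]. Since $\nabla w_j=2\pi\alpha^{-2}w_j\,(x_j-z-v)$, we also have

$$\operatorname{div}v(z)=\frac{2\pi}{\alpha^2}\Big(\sum_jw_j(z)|x_j-z|^2-|v(z)|^2\Big)-n.\tag{2}$$

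The next lemma says that a Gaussian sum cannot be flat in a region without centers.

**Lemma 2.** *The following hold for any finite nonempty family of centers.*

(a) *If $r\ge\sqrt n\,\alpha$ and $|v|\le r/2$ on $B(y,r)$, then $B(y,2r)$ contains a center.*

(b) *Let $\tau=1/(8\sqrt n)$ and $R\ge2\sqrt n\,\alpha$. If $B(z,R)$ contains a center and $\alpha|\nabla W|\le\tau$ on $B(z,2R)$, then $W>1/2$ on $B(z,R)$.*

**Proof.** (a) Otherwise (2) gives, throughout $B(y,r)$,

$$\operatorname{div}v\ge\frac{3\pi r^2}{2\alpha^2}-n>\frac n2 .$$

By the divergence theorem, the mean of $\operatorname{div}v$ over this ball is at most $(n/r)(r/2)=n/2$. This is a contradiction.

(b) At a center, $W\ge1$. If the claim fails, there is therefore $y\in B(z,R)$ with $W(y)=1/2$. Put $r=\sqrt n\,\alpha$. The gradient bound gives $1/4\le W\le3/4$ on $B(y,2r)$, so this ball contains no center. On the same ball, (1) gives $|v|\le2\tau\alpha/\pi\le r/2$. This contradicts (a). □

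### 3.2. Low-discrepancy sequences

We use the terminology of [15], with the letters of [1].

**Definition 1.** An *elementary interval* in base $b\ge2$ is a box $\prod_i[a_ib^{-p_i},(a_i+1)b^{-p_i})\subset[0,1)^n$, where $a_i,p_i$ are nonnegative integers. For $q\ge d$, a *$(d,q,n)$-net* is a family of $b^q$ points with exactly $b^d$ points in each elementary interval of volume $b^{d-q}$. A *$(d,n)$-sequence* is an infinite sequence in $[0,1)^n$ for which each block $\{x_j:kb^q<j\le(k+1)b^q\}$, with $k\ge0$ and $q\ge d$, is such a net.

Let $K$ be an elementary cube of side $\ell$, and let $N_K$ count the first $L$ points of a $(d,n)$-sequence that lie in $K$. Each block of length $b^d\ell^{-n}$ has $b^d$ points in $K$. Hence

$$|N_K-L\ell^n|\le b^d.\tag{3}$$

This counting property takes the place of separation in the annulus argument of [4].

**Lemma 3.** *Consider a $(d,n)$-sequence, let $0<\alpha\le1$, and put $\delta=\alpha+L^{-1/n}$. There is a constant $A$ such that, for all $z\in X$ and all integers $k\ge0$,*

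$$cL\delta^ne^{-\pi A^2\delta^2/\alpha^2}\le W(z)\le CL\delta^n,\tag{4}$$

$$\sum_{j:\ k\delta\le|x_j-z|<(k+1)\delta}w_j(z)\le Ce^{-k^2}.\tag{5}$$

**Proof.** For $L^{-1/n}\le r\le1$, a ball of radius $r$ meets at most $3^n$ elementary cubes of side $\ell\in[r,br)$. By (3), it contains at most $CLr^n$ centers. For $r>1$ this bound is trivial. The $k$th annulus in (5) therefore contributes at most

$$CL\delta^n(k+1)^ne^{-\pi k^2\delta^2/\alpha^2}$$

to $W(z)$. Since $\delta\ge\alpha$, summation gives the upper bound in (4).

Put $A_0=(2b^d)^{1/n}$ and $A=\sqrt n\,bA_0$. If $A_0\delta\le1$, take an elementary cube of side $\ell\in[A_0\delta,bA_0\delta)$ whose closure contains $z$. It lies in $B(z,A\delta)$ and contains at least $L\ell^n/2$ centers, by (3). If $A_0\delta>1$, that ball contains all $L\ge2^{-n}L\delta^n$ centers. Either case gives the lower bound in (4).

For $k\ge A$, the sum in (5) is consequently at most $C(k+1)^ne^{-\pi(k^2-A^2)}$. For $k<A$ it is at most one. □

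To remove logarithmic factors we use Dick's digit interlacing [16]. Write $y=\sum_{l\ge1}y^{(l)}b^{-l}$ for the expansion of $y\in[0,1)$ that does not end in an infinite string of digits $b-1$. For an integer $\kappa\ge1$, define $I:[0,1)^{\kappa n}\to[0,1)^n$ by

$$I(y)_i=\sum_{r=1}^{\kappa}S_r(y_{(i-1)\kappa+r}),\qquad S_r(y)=\sum_{l\ge1}y^{(l)}b^{-(l-1)\kappa-r}.\tag{6}$$

**Definition 2.** A sequence has *interlacing order $\kappa$* if $x_j=I(y_j)$ for a $(d,\kappa n)$-sequence $(y_j)$.

The preimage under $I$ of an elementary interval is an elementary interval of equal volume. Thus $I$ preserves Lebesgue measure, and a sequence of any order is a $(d,n)$-sequence. Order one comprises all $(d,n)$-sequences. An explicit example of order two is obtained from the $2n$-dimensional Sobol' sequence [17].

For $\lambda\ge1$, put

$$\Lambda(\lambda)=\begin{cases}(1+\log\lambda)^n,&\kappa=1,\\ 1,&\kappa\ge2,\end{cases}\qquad\quad \Lambda^*(\lambda)=(1+\log\lambda)^{\kappa n-1}\lambda^{1-\kappa}.$$

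Quadrature bounds of the following kind are known [15,16]. We include a short proof by Haar-type expansions, in the spirit of [17].

**Lemma 4.** *Let $(x_j)$ have order $\kappa$. For $\varphi\in C^\infty(X)$, let $|\varphi|_*$ be the largest supremum norm of its partial derivatives of order between $0$ and $\kappa$ in each variable. Then, for $N\ge1$,*

$$\Big|\sum_{j=1}^N\varphi(x_j)-N\int_X\varphi\Big|\le C|\varphi|_*\Lambda(N).$$

*If $N$ is a power of $b$, then $\Lambda$ may be replaced by $\Lambda^*$.*

**Proof.** Put $F=\varphi\circ I$, so that $\int F=\int\varphi$. Let $P^i_l$ average the variable $y_i$ over elementary intervals of length $b^{-l}$, and set $P^i_{-1}=0$. For $\mathbf l\in\mathbb N_0^{\kappa n}$ define

$$\Delta_{\mathbf l}=\prod_i(P^i_{l_i}-P^i_{l_i-1}).$$

The value $\Delta_{\mathbf l}F(y)$ is an average of mixed differences of $F$. There is one difference in each variable with $l_i\ge1$, taken between two values that share their first $l_i-1$ digits. By the additive form of (6), each such expression is a mixed difference of $\varphi$. It has at most $\kappa$ increments in each coordinate, of sizes at most $b^{-\kappa(l_i-1)}$, and all its nodes lie in the convex set $X$. Therefore

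$$\|\Delta_{\mathbf l}F\|_\infty\le C|\varphi|_*\,b^{-\kappa|\mathbf l|_1}.$$

The series $\sum_{\mathbf l}\Delta_{\mathbf l}F$ thus converges absolutely and uniformly. Its sum is $F$: the partial sum over $\{0,\dots,k\}^{\kappa n}$ averages $F$ over cubes of side $b^{-k}$, on which the oscillation of $F$ tends to zero.

The function $\Delta_{\mathbf l}F$ is constant on the cells of a partition into elementary intervals of volume $b^{-|\mathbf l|_1}$. A $(d,q,\kappa n)$-net integrates it exactly if $|\mathbf l|_1\le q-d$. The error of the sum over a block of length $b^q$ is therefore at most

$$C|\varphi|_*\,b^q\sum_{l>q-d}(1+l)^{\kappa n-1}b^{-\kappa l}\le C|\varphi|_*(1+q)^{\kappa n-1}b^{(1-\kappa)q}.$$

The final bound also holds trivially for $q<d$. This proves the claim for powers of $b$.

For general $N$, the base-$b$ expansion of $N$ splits the indices into blocks, with at most $b-1$ blocks of each length $b^q\le N$. Summing over $q$ completes the proof. □

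## 4. Convergence rates of Nadaraya–Watson models on low-discrepancy sequences

### 4.1. Approximation on the whole state space

Let $\omega(g,r)=\sup\{|g(x)-g(y)|:x,y\in X,\ |x-y|\le r\}$.

**Theorem 1.**

(a) *For every $(d,n)$-sequence, every continuous $g$, every $L\ge1$ and every $0<\alpha\le1$,*

$$\|g-\mathcal N_{L,\alpha}g\|_\infty\le C\,\omega(g,\alpha+L^{-1/n}).$$

(b) *For any $L$ points in $X$ and any $\alpha>0$, one of the $n$ coordinate functions $g$ satisfies*

$$\|g-\mathcal N_{L,\alpha}g\|_\infty\ge c\,\big(\min\{\alpha,1\}+L^{-1/n}\big),$$

*where $c$ depends only on $n$.*

**Proof.** (a) Since $X$ is convex, $\omega(g,(k+1)\delta)\le(k+1)\omega(g,\delta)$. Multiply by (5) and sum over $k$.

(b) It suffices to bound $\eta=\sup_X|v|$ from below. We first show that $\eta\ge c\min\{\alpha,1\}$. Let $\mathbf e_i$ be the $i$th unit vector and $x_{j,1}$ the first coordinate of $x_j$.

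Suppose $\alpha\le1/2$. We may assume $\eta\le\alpha/4$. Let $Y\ge0$ take the value $2\pi x_{j,1}/\alpha$ with probability $w_j(0)$. Then $\mathbb EY\le2\pi\eta/\alpha$. Expanding the squares in the kernel gives, for $k=1,2$,

$$\mathbb Ee^{kY}=e^{\pi k^2}\,\frac{W(k\alpha\mathbf e_1)}{W(0)}.$$

By (1), the logarithm of the last ratio has absolute value at most $\pi k/2$. Since $e^Y-1\le\sqrt Y e^Y$, the Cauchy–Schwarz inequality yields

$$(e^{\pi/2}-1)^2\le\mathbb EY\cdot\mathbb Ee^{2Y}\le2\pi e^{5\pi}\eta/\alpha .$$

Suppose instead $\alpha>1/2$. All kernel values on $X$ lie in $[e^{-4\pi n},1]$, so $w_j(0)\ge e^{-8\pi n}w_j(\mathbf e_1)$. Multiplying by $x_{j,1}$ and summing gives $\eta\ge e^{-8\pi n}(1-\eta)$. The first bound is proved.

Now put $r=\max\{\sqrt n\,\alpha,2\eta\}$. If $r\le1/4$, Lemma 2(a) shows that $L$ balls of radius $2r$ cover $[1/4,3/4]^n$. Hence $\min\{r,1\}\ge cL^{-1/n}$ in all cases. The first bound gives $\min\{r,1\}\le C\eta$, which finishes the proof. □

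Part (a) contains [1, Theorem 2] for the cube and allows $\alpha\to0$ and $L\to\infty$ independently. Part (b) shows that smoothness cannot improve the rate on all of $X$.

### 4.2. Faster approximation away from the boundary

For the rest of Section 4, fix $n\ge2$, $1<s\le2$ and a compact set $\Omega\subset(0,1)^n$ with nonempty interior. Define

$$\|g\|_s=\max\Big\{\sup_X|\nabla g|,\ \sup_{x\ne y}\frac{|\nabla g(x)-\nabla g(y)|}{|x-y|^{s-1}}\Big\},$$

$$\mathcal E_s(L,\alpha)=\sup_{\|g\|_s\le1}\ \sup_{z\in\Omega}|g(z)-\mathcal N_{L,\alpha}g(z)|,\qquad\gamma=\frac{s}{n+s-1}.$$

Notice that $\gamma>1/n$.

**Theorem 2.** *Let $(x_j)$ have order $\kappa$, let $L^{-1/n}\le\alpha\le1$, and put $\lambda=L\alpha^n$. For all $z\in X$,*

$$|g(z)-\mathcal N_{L,\alpha}g(z)|\le C\|g\|_s\Big(\alpha^s+\frac{\alpha\,\Lambda(\lambda)}{\lambda}+\alpha\, e^{-\pi\operatorname{dist}(z,\partial X)^2/\alpha^2}\Big).\tag{7}$$

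*If $L$ is a power of $b$, then $\Lambda$ may be replaced by $\Lambda^*$. In particular:*

(a) *If $\kappa\ge2$ and $\alpha=L^{-1/(n+s-1)}$, then $\mathcal E_s(L,\alpha)\le CL^{-\gamma}$ for every $L\ge1$.*

(b) *For any $(d,n)$-sequence and $\alpha=\min\{1,((1+\log L)^n/L)^{1/(n+s-1)}\}$,*

$$\mathcal E_s(L,\alpha)\le C(1+\log L)^{n\gamma}L^{-\gamma}\qquad\text{for every }L\ge1.$$

(c) *If $L$ is a power of $b$ and $\alpha=L^{-\kappa/(\kappa n+s-1)}$, then*

$$\mathcal E_s(L,\alpha)\le C(1+\log L)^{\kappa n-1}L^{-s/(n+(s-1)/\kappa)}.$$

**Proof.** Here $\alpha\le\delta\le2\alpha$. Taylor's formula and (5) give

$$|g(z)-\mathcal Ng(z)|\le\|g\|_s\Big(|v(z)|+\sum_jw_j(z)|x_j-z|^s\Big)\le\|g\|_s\big(|v(z)|+C\alpha^s\big).\tag{8}$$

With $\psi(y)=y_iG(y)$, the $i$th component of the drift is

$$v_i(z)=\frac{\alpha}{W(z)}\sum_{j=1}^L\psi\Big(\frac{x_j-z}{\alpha}\Big),\tag{9}$$

and $W(z)\ge c\lambda$ by (4). We estimate the sum separately on cubes whose side is comparable to $\alpha$.

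Choose $k\ge0$ so that $\ell=b^{-\kappa k}\in[\alpha,b^\kappa\alpha)$, and let $K=a_K+\ell[0,1)^n$ be an elementary cube. Its preimage $I^{-1}(K)$ is an elementary cube of side $b^{-k}$. For $q\ge d$, each block of length $b^q\ell^{-n}$ of $(y_j)$ has exactly $b^q$ points in this preimage. After their first $k$ digits are deleted, these points form a $(d,q,\kappa n)$-net. Hence the subsequence of $(x_j)$ lying in $K$, rescaled to the unit cube, again has order $\kappa$ with the same $d$.

Apply Lemma 4 to the first $N_K$ terms of this subsequence and to $\varphi_K(x)=\psi((a_K+\ell x-z)/\alpha)$. By (3), $N_K\le C\lambda$, and replacing $N_K$ by $L\ell^n$ in front of the integral costs at most $b^d|\varphi_K|_*$. Thus, also when $N_K=0$,

$$\Big|\sum_{j\le L,\ x_j\in K}\psi\Big(\frac{x_j-z}{\alpha}\Big)-L\int_K\psi\Big(\frac{x-z}{\alpha}\Big)dx\Big|\le C|\varphi_K|_*\Lambda(\lambda).\tag{10}$$

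Suppose $L$ is a power of $b$. If $L\ell^n\ge b^d$, then $N_K=L\ell^n$ is a power of $b$ comparable to $\lambda$, so (10) holds with $\Lambda^*$. Otherwise $1\le\lambda<b^d$, and $\Lambda(\lambda)\le C\Lambda^*(\lambda)$.

Derivatives of $\psi$ are polynomials times $G$. Hence $|\varphi_K|_*\le Ce^{-\operatorname{dist}(z,K)^2/\alpha^2}$. Since $\ell\ge\alpha$, it follows that $\sum_K|\varphi_K|_*\le C$.

Finally, integration in the $i$th coordinate gives

$$\Big|L\int_X\psi\Big(\frac{x-z}{\alpha}\Big)dx\Big|\le\frac{\lambda}{2\pi}\Big|e^{-\pi z_i^2/\alpha^2}-e^{-\pi(1-z_i)^2/\alpha^2}\Big|.$$

Summing (10) over $K$ and using (8) and (9) proves (7).

On $\Omega$, the last term of (7) is at most $C\alpha^s$. Statements (a)–(c) follow by substitution. When $\alpha=1$ in (b), use the trivial bound $\mathcal E_s\le\sqrt n$. □

As $\kappa$ grows, the exponent in (c) tends to $s/n$, the optimal exponent for arbitrary methods using $L$ function values [18]. The next theorem shows that an exponent above $\gamma$ cannot hold at all sample sizes.

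### 4.3. A lower bound for every sampling sequence

**Theorem 3.**

(a) *There is $\varepsilon>0$, depending only on $n,s,\Omega$, such that every infinite sequence in $X$ satisfies*

$$\inf_{\alpha>0}\mathcal E_s(L,\alpha)\ge\varepsilon L^{-\gamma}\tag{11}$$

*for infinitely many $L$.*

(b) *For a $(d,n)$-sequence, with $\varepsilon$ depending also on $b$ and $d$, inequality (11) fails for at most $O(M^{(s-1)/(n+s-1)})$ of the integers $L\le M$.*

The starting idea is an observation of Sobol', developed by Owen [19], on equal-weight quadrature: adding a point perturbs the estimate, so consecutive estimates cannot both be too accurate. Two further difficulties arise here. The bandwidth may change arbitrarily with $L$, and new points may be placed where the centers are already dense.

Fix a ball $B(z_0,4a)\subset\Omega$ and a number $0<\varepsilon\le1$. Put $\eta_L=\varepsilon L^{-\gamma}$. Call $L$ *good* if (11) fails. For each good $L$, choose $\alpha_L$ with $\mathcal E_s(L,\alpha_L)\le\eta_L$, and let $\beta_L$ be the integer power of $2$ in $[2\alpha_L,4\alpha_L)$.

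Let $C_0=C_0(n)$ bound $\big\||\cdot-z|^s\big\|_s$ for $z\in X$, and put $r_L=(4C_0\eta_L)^{1/s}$. The definition of $\gamma$ gives

$$L\,\eta_L\,r_L^{\,n-1}\le C\varepsilon,\qquad\eta_L\,r_L\le CL^{-2/n}.\tag{12}$$

The second bound uses $(s+1)/(n+s-1)\ge2/n$, which is equivalent to $(n-2)(s-1)\ge0$. In this subsection the constants $c,C$ do not depend on $\varepsilon$, but the meaning of "sufficiently large" may.

**Lemma 5.** *For any sequence in $X$ and every sufficiently large good $L$, the following hold with $\alpha=\alpha_L$ and $\beta=\beta_L$.*

(a) *For $z\in\Omega$, the centers in $B(z,r_L)$ carry at least $3/4$ of the weight at $z$.*

(b) $cL^{-1/n}\le\alpha\le7r_L$.

(c) *For $y,z\in B(z_0,3a)$,*

$$\beta|\nabla W_{L,\beta}(y)|\le C\,\frac{\eta_L}{\alpha}\,W_{L,\alpha}(z)\exp\Big(\frac{2\pi\eta_L|y-z|}{\alpha^2}\Big)+\frac1L .$$

**Proof.** Write $\eta=\eta_L$ and $r=r_L$. Testing the model on linear functions and on $|\cdot-z|^s$ gives

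$$|v(z)|\le\eta,\qquad\sum_jw_j(z)|x_j-z|^s\le C_0\eta\qquad(z\in\Omega).\tag{13}$$

Markov's inequality proves (a).

For (b), choose $z,z'\in B(z_0,a)$ with $|z-z'|=3r$. If $x_j\in B(z,r)$ and $x_k\in B(z',r)$, then

$$\frac{w_j(z)\,w_k(z')}{w_k(z)\,w_j(z')}=\exp\Big(\frac{2\pi}{\alpha^2}(z'-z)\cdot(x_k-x_j)\Big)\le e^{30\pi r^2/\alpha^2}.$$

Clear the denominator and sum over these pairs. The two balls are disjoint, so (a) gives $9/16\le e^{30\pi r^2/\alpha^2}/16$. Thus $\alpha\le7r$.

In particular, $r'=\max\{\sqrt n\,\alpha,2\eta\}\le a$ for large $L$. By (13) and Lemma 2(a), $L$ balls of radius $2r'$ cover $B(z_0,3a)$. Hence $r'\ge(3a/2)L^{-1/n}$. Since $\eta=o(L^{-1/n})$, the lower bound on $\alpha$ follows.

For (c), put $\sigma=(\beta^2-\alpha^2)^{1/2}\le4\alpha$. The convolution rule for Gaussians gives

$$\nabla W_{L,\beta}(y)=(\beta/\alpha)^n\int_{\mathbb R^n}\nabla W_{L,\alpha}(y+\sigma x)\,G(x)\,dx .$$

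If $\sigma|x|\le a$, the segment from $z$ to $y+\sigma x$ lies in $B(z_0,4a)$. Then (1) and (13) imply

$$|\nabla W_{L,\alpha}(y+\sigma x)|\le\frac{2\pi\eta}{\alpha^2}\,W_{L,\alpha}(z)\exp\Big(\frac{2\pi\eta(|y-z|+\sigma|x|)}{\alpha^2}\Big).$$

By (b), $\eta\sigma/\alpha^2\le4\eta/\alpha\le1$ for large $L$. Since $\int e^{2\pi|x|}G(x)\,dx<\infty$, this region gives the first term in (c).

On the remaining region use $|\nabla W_{L,\alpha}|\le CL/\alpha$. After multiplication by $\beta$, its contribution is at most $CLe^{-c/r^2}$. This is less than $1/L$ for large $L$. □

**Proof of Theorem 3(a).** Suppose that all sufficiently large $L$ are good. We derive a contradiction when $\varepsilon$ is small. Fix an integer $M$, large in terms of $\varepsilon$, such that Lemma 5 applies to every $L\ge M$.

*Step 1: a point of low density.* For a finite positive measure $\mu$, the set where $\sup_{r>0}r^{-n}\mu(B(z,r))>t$ has volume at most $C\mu(\mathbb R^n)/t$. This is the Hardy–Littlewood inequality [20, Theorem 7.4]. Apply it to the counting measure of the first $M$ points. We obtain $z\in B(z_0,a)$ such that

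$$\#\{j\le M:|x_j-z|\le r\}\le CMr^n\qquad\text{for all }r>0.\tag{14}$$

In particular, $z$ is not one of these points. Summation over annuli also gives

$$W_{M,\alpha}(z)\le CM\alpha^n\qquad\text{for all }\alpha>0.\tag{15}$$

*Step 2: two visits with the same bandwidth scale.* Put $R_j=r_j(\log j)^{3/4}$. We may assume that $R_j$ is decreasing and at most $a$ for $j\ge M$. Call an index $j>M$ a *visit* if $|x_j-z|\le R_j$. Whenever $M<j\le L$ and $x_j\in B(z,R_L)$, the index $j$ is a visit.

By Lemma 5(a), every point of $B(z,R_L/2)$ is within $r_L$ of one of the first $L$ centers. Thus $B(z,R_L)$ contains at least

$$(R_L/2r_L)^n=2^{-n}(\log L)^{3n/4}$$

of them. For large $L$, none has index at most $M$, so all their indices are visits.

By Lemma 5(b), the numbers $\beta_j$ with $M<j\le L$ take at most $C\log L$ values. Since $3n/4>1$, two visits have the same value.

From now on, let $L$ be the first visit for which an earlier visit $L'$ has $\beta_{L'}=\beta_L=:\beta$. The visits before $L$ have distinct values $\beta_j$. Consequently,

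$$\text{there are at most }C\log i\text{ visits up to }i,\qquad M<i\le L.\tag{16}$$

*Step 3: both kernel sums are flat near $z$.* Let $i\in\{L',L\}$ and put $\zeta=\alpha_i\,i^{1/n}\ge c$. By Lemma 5(a), at least $3/4$ of $W_{i,\alpha_i}(z)$ comes from centers in $B(z,R_i)$. The index of each such center is either at most $M$ or a visit. Therefore (15) and (16) give

$$W_{i,\alpha_i}(z)\le C(\zeta^n+\log i).$$

By (12), $\eta_iR_i/\alpha_i^2\le C(\log i)^{3/4}\zeta^{-2}$. Lemma 5(c) then gives, on $B(z,2R_i)$,

$$\beta|\nabla W_{i,\beta}|\le C\,\frac{\eta_i}{\alpha_i}(\zeta^n+\log i)\exp\big(C(\log i)^{3/4}\zeta^{-2}\big)+\frac1i .$$

If $\zeta\ge\log i$, the first term is at most $C\,i\,\eta_i\alpha_i^{n-1}\le C\varepsilon$, by Lemma 5(b) and (12). If $c\le\zeta<\log i$, it is at most

$$C\,i^{1/n-\gamma}(\log i)^n\exp\big(C(\log i)^{3/4}\big),$$

which tends to zero because $\gamma>1/n$.

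Choose $\varepsilon$ small, depending only on $n,s,\Omega$, and then $M$ large. With $\tau$ as in Lemma 2, we obtain

$$\beta|\nabla W_{i,\beta}|\le\tau/2\quad\text{on }B(z,2R_L),\qquad i\in\{L',L\}.$$

*Step 4: too few points were added.* The difference $D=W_{L,\beta}-W_{L',\beta}$ is the Gaussian sum with centers $x_{L'+1},\dots,x_L$. One of these centers, $x_L$, lies in $B(z,R_L)$. Moreover $\beta\le28r_L$, so $R_L\ge2\sqrt n\,\beta$ when $M$ is large. Step 3 and Lemma 2(b) give $D>1/2$ on $B(z,R_L)$.

On $B(z,R_L/2)$, the centers outside $B(z,R_L)$ contribute at most

$$Le^{-\pi R_L^2/(4\beta^2)}\le Le^{-c(\log L)^{3/2}}\le1/4$$

to $D$. By (16), at most $C\log L$ centers of $D$ lie inside $B(z,R_L)$. Each of their kernels has integral $\beta^n$. Integration over $B(z,R_L/2)$ therefore gives

$$cR_L^n\le C\beta^n\log L\le Cr_L^n\log L .$$

This says that $(\log L)^{3n/4}\le C\log L$. It is false when $M$, and hence $L$, is large. □

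**Proof of Theorem 3(b).** For large good $L$, Lemma 5(b) and (4) give $W_{L,\alpha_L}\le CL\alpha_L^n$ on $X$. Apply Lemma 5(c) with $y=z$ and use (12). For small $\varepsilon$ we obtain

$$\beta_L|\nabla W_{L,\beta_L}|\le C\varepsilon+1/L\le\tau/2\qquad\text{on }B(z_0,3a).$$

The ball $B(z_0,a)$ contains an elementary cube. Hence there is a constant $L_*$ such that any $L_*$ consecutive terms of the sequence include a point of this ball.

Suppose that $L'$ and $L\ge L'+L_*$ are large and good, with $\beta_{L'}=\beta_L=\beta$. Lemma 2(b) gives $W_{L,\beta}-W_{L',\beta}>1/2$ on $B(z_0,a)$. Integration yields $L-L'\ge c\beta^{-n}$.

For large $M$, the number of good $L\in[M,2M]$ with a given $\beta_L=\beta$ is therefore at most $C(1+M\beta^n)$. By Lemma 5(b), only powers of $2$ in $[cM^{-1/n},28r_M]$ occur, and for these the bound is at most $CM\beta^n$. The total is at most

$$CMr_M^n\le CM^{(s-1)/(n+s-1)}.$$

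Summing over dyadic ranges completes the proof. □

For $s=2$, the proof tests the model only on polynomials of degree at most two. Further smoothness therefore cannot improve the exponent $2/(n+1)$.

## 5. Consequences for approximate dynamic programming

### 5.1. Accuracy of the computed costs and policies

Lemma 1 involves the approximation error only through its expectation under a transition. By (1) the drift is a gradient, so this expectation can be much smaller than the pointwise error.

Call a probability density $p$ on $X$ *$V$-regular* if $p\le V$ and, for each $i$, its total variation in the $i$th variable, integrated over the other variables, is at most $V$. Lipschitz densities and uniform densities on boxes are examples, for suitable $V$.

**Lemma 6.** *Consider a $(d,n)$-sequence and $0<\alpha\le1$. If $g$ is a difference of two convex $H$-Lipschitz functions on $X$ and $p$ is $V$-regular, then*

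$$\Big|\int_X(\mathcal N_{L,\alpha}g-g)\,p\Big|\le CHV(\alpha+L^{-1/n})^2.$$

**Proof.** By linearity we may assume that $g$ is convex and $H$-Lipschitz. The formula $\min_{y\in X}\{g(y)+H|x-y|\}$ extends it to $\mathbb R^n$ with the same properties. For almost every $z$,

$$\mathcal Ng(z)-g(z)=\nabla g(z)\cdot v(z)+\sum_jw_j(z)\,\mathcal R(z,x_j),\tag{17}$$

where $\mathcal R(z,x)=g(x)-g(z)-\nabla g(z)\cdot(x-z)$ is nonnegative and convex in $x$.

Let $\sigma=\sqrt n\,r$. The ball $B(z,r)$ lies in the convex hull of the points $z\pm\sigma\mathbf e_i$. Hence

$$\sup_{x\in B(z,r)}\mathcal R(z,x)\le m_r(z):=\sum_{i=1}^n\big[g(z+\sigma\mathbf e_i)+g(z-\sigma\mathbf e_i)-2g(z)\big].$$

For an $H$-Lipschitz function $\phi$ of one variable, the integral over $[0,1]$ of its second difference with step $\sigma$ equals

$$\int_0^\sigma[\phi(1+y)-\phi(1+y-\sigma)]\,dy-\int_0^\sigma[\phi(y)-\phi(y-\sigma)]\,dy\le2H\sigma^2.$$

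Thus $\int_Xm_r\le2n^2Hr^2$. By (5), the last sum in (17) is at most $C\sum_ke^{-k^2}m_{(k+1)\delta}(z)$. Its integral against $p$ is therefore at most $CHV\delta^2$.

For the first term of (17), put

$$\Phi=\frac{\alpha^2}{2\pi}\log\frac{W}{L\delta^n}.$$

Then $v=\nabla\Phi$ by (1), and $|\Phi|\le C\delta^2$ on $X$ by (4).

On a segment of $X$ parallel to $\mathbf e_i$, the derivative $\partial_ig$ agrees almost everywhere with a monotone function bounded by $H$. The product $p\,\partial_ig$ is bounded by $HV$ and has variation at most $2HV+H\operatorname{Var}(p)$. Integration by parts on the segment gives

$$\Big|\int_0^1p\,\partial_ig\,\partial_i\Phi\,dz_i\Big|\le C\delta^2\big(4HV+H\operatorname{Var}(p)\big).$$

Integrate over the other variables and sum over $i$. □

**Theorem 4.** *Run the scheme of Section 2 with $\mathcal N=\mathcal N_{L,\alpha}$ on a $(d,n)$-sequence, with $0<\alpha\le1$. Then*

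$$\|\tilde J_t-J_t^\circ\|_\infty\le(T-t)(\varrho+\xi),$$

*and the on line policy is within $T(T+1)(\varrho+\xi)$ of the optimal expected cost. The quantity $\varrho$ obeys the following bounds, each under hypotheses imposed for all $1\le t<T$.*

(a) *If $J_t^\circ$ is continuous, then $\varrho\le C\max_t\omega(J_t^\circ,\alpha+L^{-1/n})$.*

(b) *Let $n\ge2$ and $1<s\le2$. Suppose that $f$ takes values in $\Omega$, that $\|J_t^\circ\|_s\le H$, and that the sequence has order $\kappa\ge2$. For $\alpha=L^{-1/(n+s-1)}$, we have $\varrho\le CHL^{-s/(n+s-1)}$.*

(c) *Suppose that $f(x,u,\theta_{t-1})$ has a $V$-regular density for all $x,u$, and that $J_t^\circ$ is a difference of two convex $H$-Lipschitz functions. For every $\alpha\le L^{-1/n}$, we have $\varrho\le CHVL^{-2/n}$.*

**Proof.** The weights $w_j$ are nonnegative and sum to one, so Lemma 1 applies. The three bounds follow from Theorem 1(a), Theorem 2(a) and Lemma 6, respectively. □

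Part (b) permits deterministic transitions. Part (c) permits kinks, since it covers Lipschitz value functions that are convex or semiconcave. Its conclusion concerns $\tilde J_t$ and the policy, not the uniform error of the model $\hat J_t$.

The order in (c) cannot be improved by any choice of centers or bandwidth. This follows from the classical bump-function argument [18]. Take $T=2$, a single decision, uniform transitions, $h_T=0$ and $h=g(x)$. Divide $X$ into $m^n$ cubes, where $m=\lceil(2L)^{1/n}\rceil$. In each cube with no center in its interior, place a smooth nonnegative bump of height $cm^{-2}$, and let $g$ be their sum. Its first and second derivatives are bounded independently of $L$, so (c) applies with fixed $H$ and $V$. Since $\mathcal Ng=0$, exact expectations give

$$J_0^\circ-\tilde J_0=\int_X g\ge cL^{-2/n}.$$

Methods that use the transition density itself as the kernel, such as that of Rust [21], form a different scheme and are not addressed here.

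### 5.2. Bandwidth selection

The rule of [1, Section 4.2] chooses the kernel to cover a prescribed fraction of the sample. If this fraction is held fixed as $L$ grows, the bandwidth does not tend to zero. Theorem 1(b) then rules out uniform convergence for all linear targets.

The results above indicate how $\lambda=L\alpha^n$, the effective number of points under a kernel, should scale. For interior accuracy with smoothness $s$ on a sequence of order $\kappa\ge2$, one takes $\lambda$ of order $L^{(s-1)/(n+s-1)}$. Under the hypotheses of Theorem 4(c), it suffices to keep $\lambda$ bounded. Neither choice requires cross validation.

## 6. Conclusions and further developments

The convergence theorem of [1] has been strengthened to matching upper and lower bounds. On the whole cube, the best order for Lipschitz or smoother targets is $L^{-1/n}$. In the interior, for $n\ge2$ and $1<s\le2$, the best worst-case order that an infinite sequence can guarantee at every sample size is exactly $L^{-s/(n+s-1)}$, and interlaced Sobol' sequences attain it. With regular transition densities and value functions that are differences of convex Lipschitz functions, state sampling contributes only $O(L^{-2/n})$ to the ADP error when $\alpha\le L^{-1/n}$.

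The constants have not been optimized and may grow rapidly with $n$, so the results do not remove the curse of dimensionality. Two questions remain open: the smallest logarithmic factor possible in Theorem 2(b), and whether Theorem 3 extends to non-Gaussian kernels or to bandwidths that vary with the state.

## References

[1] Cervellera C, Gaggero M, Macciò D. Low-discrepancy sampling for approximate dynamic programming with local approximators. Computers & Operations Research 2014;43:108–15.

[2] Cervellera C, Macciò D. Learning with kernel smoothing models and low-discrepancy sampling. IEEE Transactions on Neural Networks and Learning Systems 2013;24:504–9.

[3] Cervellera C, Gaggero M, Macciò D, Marcialis R. Lattice sampling for efficient learning with Nadaraya–Watson local models. In: Proceedings of the International Joint Conference on Neural Networks; 2014.

[4] Senger S, Sun X, Wu Z. Optimal order Jackson type inequality for scaled Shepard approximation. arXiv:1702.04764; 2017.

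[5] Goda T. The Sobol' sequence is not quasi-uniform in dimension 2. Proceedings of the American Mathematical Society 2024;152:3209–13.

[6] Junge O, Schreiber A. Dynamic programming using radial basis functions. arXiv:1405.4002; 2014.

[7] Gao W, Hu L, Sun X, Zhou X. Quasi-interpolation with random sampling centers. arXiv:2512.19988; 2025.

[8] Gao W, Fasshauer GE, Sun X, Zhou X. Optimality and regularization properties of quasi-interpolation: deterministic and stochastic approaches. SIAM Journal on Numerical Analysis 2020;58:2059–78.

[9] Sun Z, Lv M, Sun X. Monte Carlo quasi-interpolation of spherical data. arXiv:2510.12027; 2025.

[10] Zhu Q, Hernquist L, Li Y. Numerical convergence in smoothed particle hydrodynamics. The Astrophysical Journal 2015;800:6.

[11] Maz'ya V, Schmidt G. Approximate approximations. Providence: American Mathematical Society; 2007.

[12] Santos MS, Vigo-Aguiar J. Analysis of a numerical dynamic programming algorithm applied to economic models. Econometrica 1998;66:409–26.

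[13] Gordon GJ. Stable function approximation in dynamic programming. In: Proceedings of the 12th International Conference on Machine Learning; 1995. p. 261–8.

[14] Fukunaga K, Hostetler L. The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Transactions on Information Theory 1975;21:32–40.

[15] Niederreiter H. Random number generation and quasi-Monte Carlo methods. Philadelphia: SIAM; 1992.

[16] Dick J. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. SIAM Journal on Numerical Analysis 2008;46:1519–53.

[17] Sobol' IM. The distribution of points in a cube and the approximate evaluation of integrals. Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki 1967;7:784–802.

[18] Novak E. Deterministic and stochastic error bounds in numerical analysis. Lecture Notes in Mathematics, vol. 1349. Berlin: Springer; 1988.

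[19] Owen AB. A constraint on extensible quadrature rules. Numerische Mathematik 2016;132:511–8.

[20] Rudin W. Real and complex analysis. 3rd edition. New York: McGraw-Hill; 1987.

[21] Rust J. Using randomization to break the curse of dimensionality. Econometrica 1997;65:487–516.
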